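\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CS}{C_{\Sc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title[Non-rational $\Sc$-cones]{Non-rational $\Sc$-cones and a subtraction-free view on conic representability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rational $\Sc$-cones, which include the SONC cones and the SAGE cones with rational exponents, are second-order representable. We classify the $\Sc$-cones with arbitrary real exponents up to conic representability. One $\Sc$-cone can be represented by copies of another one if and only if its barycentric coordinates arise from those of the other by addition, multiplication and division, without subtraction. Additional convex semialgebraic constraints do not help. The proof rests on an obstruction to lifts which applies to all convex sets in a polynomially bounded o-minimal structure. It also shows that finitely many such sets can represent all $\Sc$-cones with exponents in a given field exactly when this field is a number field. Finally, we prove that convex exponential inequalities which define a closed semialgebraic set can be replaced by rational circuit inequalities.
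\end{abstract}

\maketitle

\section{Introduction}

The arithmetic-geometric inequality is one of the oldest tools for certifying non-negativity. Starting from Reznick's agiforms \cite{reznick}, it has led to the SAGE cone of Chandrasekaran and Shah \cite{cs} and to the SONC cone of Iliman and de Wolff \cite{idw}. Katth\"an, Naumann and Theobald \cite{knt} treat both cones at once. For finite disjoint sets $\emptyset\ne\cA\subseteq\R^n$ and $\cB\subseteq\N^n\setminus(2\N)^n$, they consider the space $\R[\cA,\cB]$ of functions
\[
 f(x)=\sum_{\alpha\in\cA}c_\alpha|x|^\alpha+\sum_{\beta\in\cB}c_\beta x^\beta .
\]

\begin{definition}
We call $f$ an \emph{AG function} if all $c_\beta$ vanish and at most one $c_\alpha$ is negative, or if no $c_\alpha$ is negative and at most one $c_\beta$ is non-zero. The non-negative AG functions generate the \emph{$\Sc$-cone} $\CS(\cA,\cB)$.

A \emph{circuit} is a pair $(A,\beta)$, where $A\subseteq\cA$ is affinely independent and $\beta\in(\cA\cup\cB)\setminus A$ lies in the relative interior of $\conv A$. Its \emph{barycentric coordinates} are the numbers $\lambda_\alpha>0$ with $\sum_{\alpha\in A}\lambda_\alpha=1$ and $\sum_{\alpha\in A}\lambda_\alpha\alpha=\beta$.
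\end{definition}

By results of Averkov \cite{averkov} and of Wang and Magron \cite{wm}, SONC cones are second-order representable. Naumann and Theobald \cite{nt} extended this to all $\Sc$-cones with rational barycentric coordinates and to their duals, and they asked about the non-rational case. Taken literally, this question has a quick negative answer, because an irrational circuit already violates semialgebraicity. The real problem is to find out which cones can take over the role of the second-order cone. The exponential cone always can \cite{cs,friberg}. But when is it needed, and which $\Sc$-cones can stand in for which others? The established obstructions to lifts use facial structure \cite{averkov,fawzi,saunderson} or sums of squares \cite{bkt,scheiderer}, and they do not separate irrational power cones from each other.

\begin{definition}
Let $\mathcal K$ be a family of convex sets. A set is \emph{representable by $\mathcal K$} if it is an affine image of a set
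\[
 \{z\in Q \, : \, L_i(z)\in K_i \text{ for } i=1,\dots,m\},
\]
where $Q$ is a polyhedron, the $L_i$ are affine maps with real coefficients, and $K_1,\dots,K_m\in\mathcal K$ need not be distinct. It is \emph{weakly representable by $\mathcal K$} if the same holds with an arbitrary convex semialgebraic set $Q$.
\end{definition}

Thus a weak representation may also use semidefinite, hyperbolic or copositive constraints of any size.

\begin{definition}
A \emph{semifield} is a non-empty set of positive real numbers which is closed under addition, multiplication and division. We write $\Sigma(\cA,\cB)$ for the semifield generated by the barycentric coordinates of all circuits.
\end{definition}

Our main result, Theorem~\ref{th:main}, shows that this semifield is a complete invariant. For $\Sc$-cones with at least one circuit,
\[
 \CS(\cA',\cB') \text{ is representable by } \CS(\cA,\cB)
 \iff \Sigma(\cA',\cB')\subseteq\Sigma(\cA,\cB),
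\]
and the same holds for weak representability and for the dual cones. The theorem of \cite{nt} corresponds to the smallest semifield $\Q_{>0}$.

Miller's work on power functions \cite{miller-power} implies that the \emph{fields} generated by the barycentric coordinates have to be nested, and this uses no convexity. The new phenomenon is that convexity rules out subtraction. For instance, if $\theta\in(0,\frac12)$ is transcendental, then the concave function $x^{2\theta}$ has no conic representation in terms of $x^\theta$. For algebraic exponents, representability is decided by the signs of Galois conjugates (Corollary~\ref{co:algebraic}).

The underlying obstruction, Theorem~\ref{th:balanced}, is not restricted to $\Sc$-cones. As a consequence, any finite list of convex sets in an o-minimal structure which represents all $\Sc$-cones with exponents in $\Q(\pi)$ must define the exponential function. Over a number field, a single power cone suffices (Corollary~\ref{co:library}). In Section~\ref{se:exp}, we complement the classification by showing that circuits account for every closed semialgebraic set which arises from inequalities $\exp(\ell(z))\le m(z)$ with affine $\ell$ and $m$.

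\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $\R_+=[0,\infty)$. A \emph{probability vector} has non-negative entries with sum one. Substituting one representation into another shows that both notions of representability are transitive.

\subsection{Circuits and power cones}
We identify functions with their coefficient vectors. The following facts are from \cite{knt}, see also \cite[Sections 2 and 4]{nt}.

\begin{prop}\label{pr:circuits}
\begin{enumerate}
\item Let $f$ be supported on a circuit $(A,\beta)$, with $c_\alpha\ge0$ for $\alpha\in A$. Then $f$ is non-negative if and only if $\prod_{\alpha\in A}(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}$ is at least $-c_\beta$ (for $\beta\in\cA$) or at least $|c_\beta|$ (for $\beta\in\cB$).
\item These non-negative functions and the $|x|^\alpha$, $\alpha\in\cA$, generate $\CS(\cA,\cB)$.
\item The dual cone consists of all $v\in\R^{\cA\cup\cB}$ with $v_\alpha\ge0$ for $\alpha\in\cA$ and $|v_\beta|\le\prod_{\alpha\in A}v_\alpha^{\lambda_\alpha}$ for all circuits $(A,\beta)$.
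\end{enumerate}
\end{prop}

For $\theta\in(0,1)$, the \emph{power cone} is
\[
 P_\theta=\{(x,y,z)\in\R_+^2\times\R \, : \, |z|\le x^\theta y^{1-\theta}\}.
\]
Its proper faces are rays or $\{0\}$, and its dual is $\{(\theta w_1,(1-\theta)w_2,w_3) : w\in P_\theta\}$. Representability by $P_{1/2}$ is second-order representability.

We call $r=\theta/(1-\theta)$ the \emph{odds} of $\theta$. A semifield contains $r$ if and only if it contains both $\theta=r/(1+r)$ and $1-\theta=1/(1+r)$. For $\emptyset\neq\Theta\subseteq(0,1)$, let $\Sigma(\Theta)$ be the semifield generated by the odds of all $\theta\in\Theta$.

\subsection{Polynomially bounded structures}
For o-minimal structures on the real field we refer to \cite{vdd}. Definability is meant with real parameters. We use definable choice, and the fact that the fibers of a definable family have a bounded number of connected components.

An o-minimal structure is \emph{polynomially bounded} if every definable function of one variable is $O(x^N)$ at infinity for some $N$. Examples are the semialgebraic sets and the structure generated by all real power functions \cite{miller-power}. An o-minimal structure which is not polynomially bounded defines the exponential function \cite{miller-exp}.

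\begin{prop}\label{pr:omin}
The following holds in every polynomially bounded o-minimal structure.
\begin{enumerate}
\item \cite{miller-exp} A definable function of $\eps>0$ either vanishes for all small $\eps$, or it is asymptotic to $c\,\eps^\gamma$ as $\eps\to0$, with $c\neq0$ and $\gamma\in\R$.
\item \cite[Theorem 2.1]{vdds} If $G:\R^k\times\R\to\R$ is definable, then $\R^{k+1}$ is covered by finitely many definable sets, on each of which
\[
 G(y,x)=|x-\xi(y)|^{\lambda}\,a(y)\,u(y,x),\qquad x\ne\xi(y),\quad \tfrac12\le u\le2,
\]
with $\lambda\in\R$ and definable functions $\xi,a,u$. If $G$ is semialgebraic, then the exponents $\lambda$ can be chosen rational.
\end{enumerate}
\end{prop}

We call the number $\gamma$ in (1) the \emph{order} of the function.

\section{Representability of power cones}\label{se:power}

As in the rational case, the main work concerns a single circuit, and it is enough to understand circuits with two outer exponents. This section is devoted to the following statement.

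\begin{thm}\label{th:power}
For $\emptyset\ne\Theta\subseteq(0,1)$ and $\eta\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item $P_\eta$ is representable by the cones $P_\theta$, $\theta\in\Theta$.
\item $P_\eta$ is weakly representable by these cones.
\item $\eta/(1-\eta)\in\Sigma(\Theta)$.
\end{enumerate}
\end{thm}

\begin{example}
Let $\theta<\frac12$. The inequalities $|z|\le\sqrt{uy}$ and $0\le u\le x^{2\theta}y^{1-2\theta}$ express $P_\theta$ through $P_{2\theta}$. If $\theta$ is transcendental, there is no way back. Indeed, embed $\Q(\theta)$ into $\R$ by sending $\theta$ to a transcendental number in $(\frac12,1)$. Then all elements of $\Sigma(\{\theta\})$ stay positive, while $2\theta/(1-2\theta)$ becomes negative.
\end{example}

\subsection{Constructing representations}
We use a weighted form of the mediated sets from \cite{reznick,wm}.

\begin{lemma}\label{le:mediated}
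Let $\gamma_0=0$, $\gamma_1=1$ and $\gamma_2,\dots,\gamma_m\in(0,1)$. Suppose that for every $j\ge2$ we have $\gamma_j=\theta_j\gamma_{k(j)}+(1-\theta_j)\gamma_{l(j)}$ with $\theta_j\in(0,1)$ and $\gamma_{k(j)}\ne\gamma_{l(j)}$. Then $P_{\gamma_2}$ is the projection to $(v_1,v_0,z)$ of the set given by
\[
 v\ge0,\qquad |z|\le v_2,\qquad v_j\le v_{k(j)}^{\theta_j}v_{l(j)}^{1-\theta_j}\quad(2\le j\le m).
\]
\end{lemma}

\begin{proof}
The choice $v_j=v_1^{\gamma_j}v_0^{1-\gamma_j}$ shows that the projection contains $P_{\gamma_2}$. Conversely, let $(v,z)$ be feasible. Increasing $v_0$ and $v_1$ preserves feasibility, so by continuity we may assume $v_0,v_1>0$. The quotients $\rho_j=v_j/(v_1^{\gamma_j}v_0^{1-\gamma_j})$ satisfy the same product inequalities, and $\rho_0=\rho_1=1$. Suppose that their maximum exceeds one, and choose a maximizing index $j$ with $\gamma_j$ as large as possible. Then $k(j)$ and $l(j)$ are maximizing as well. One of $\gamma_{k(j)}$, $\gamma_{l(j)}$ exceeds $\gamma_j$, a contradiction. Hence $\rho_2\le1$.
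\end{proof}

\begin{lemma}\label{le:closure}
The odds of those $\eta$ for which $P_\eta$ is representable by the cones $P_\theta$, $\theta\in\Theta$, form a semifield.
\end{lemma}

\begin{proof}
Let $P_\theta$ and $P_{\theta'}$ be representable, with odds $r$ and $r'$. Exchanging $x$ and $y$ gives the odds $1/r$.

The number $\eta=\theta\theta'/(\theta\theta'+(1-\theta)(1-\theta'))$ has odds $rr'$. It satisfies
\begin{equation}\label{eq:product}
 \eta=\theta a+(1-\theta)b,\quad\text{where}\quad a=\theta'\cdot1+(1-\theta')\eta,\quad b=\theta'\eta+(1-\theta')\cdot0 .
\end{equation}
By Lemma~\ref{le:mediated}, $P_\eta$ is representable. The case $r'=1/r$ yields $P_{1/2}$.

The number $\eta=(1+r)/(2+r)$ has odds $1+r$. It satisfies
\begin{equation}\label{eq:sum}
 \eta=\tfrac12\cdot1+\tfrac12 b,\quad\text{where}\quad b=\theta\eta+(1-\theta)\cdot0,
\end{equation}
so Lemma~\ref{le:mediated} applies again. Finally, $r+r'=r'(1+r/r')$.
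\end{proof}

\subsection{An obstruction to lifts}
Fix a polynomially bounded o-minimal structure. Curves and families are parametrized by small $\eps>0$, and limits refer to $\eps\to0$. The idea is to evaluate a valid inequality along a curve, with the two parameters differing by a factor $e^s$, and to look at the leading term as a function of $s$.

\begin{definition}
Let $\Sigma$ be a semifield. A \emph{$\Sigma$-mean} of a finite set of real numbers is a convex combination of its elements with weights in $\Sigma\cup\{0\}$. An exponential sum $\Phi(s)=\sum_\gamma c_\gamma e^{\gamma s}$ is \emph{$\Sigma$-balanced} if every $\gamma$ with $c_\gamma<0$ is a $\Sigma$-mean of $\{\mu : c_\mu>0\}$.
\end{definition}

Let $K$ be a definable convex set. A \emph{test} for $K$ consists of an affine subspace $E$, a definable curve $b(\eps)\in K\cap E$, a definable family of affine functions $h_\eps$ on $E$ which are non-negative on $K\cap E$, and a real number $q$ such that $h_\eps(b(e^s\eps))=O(\eps^q)$ for every $s\in\R$. Its \emph{limit} is
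\[
 \Phi(s)=\lim \eps^{-q}\,h_\eps(b(e^s\eps)).
\]

This limit exists and is an exponential sum. Indeed, by Proposition~\ref{pr:omin}(1) and Gaussian elimination, the space of germs spanned by $1$ and the coordinates of $b$ has a basis $b_1,\dots,b_m$ with $b_j\sim\eps^{\gamma_j}$ and distinct $\gamma_j$. Write $(1,b)=\sum_jb_jv_j$ with constant vectors $v_j$. These vectors lie in the linear span of $\{1\}\times E$, on which we view $h_\eps$ as a linear form. With $a_j(\eps)=h_\eps(v_j)$, we have
\[
 h_\eps(b(e^s\eps))=\sum_ja_j(\eps)\,b_j(e^s\eps).
\]
If $\delta$ is the least order of a non-zero product $a_jb_j$, then $\eps^{-\delta}$ times this sum tends to a non-zero exponential sum. Hence $\delta\ge q$, and
\begin{equation}\label{eq:limit}
 \Phi(s)=\sum_{j=1}^m c_je^{\gamma_js}\qquad\text{with } c_j=\lim\eps^{\gamma_j-q}a_j(\eps).
\end{equation}

\begin{definition}
A definable convex set is \emph{$\Sigma$-balanced} if the limits of all its tests are $\Sigma$-balanced. A convex set $K\subseteq\R^2$ has \emph{contact order} $q>1$ if there are $c,C>0$ such that $K\subseteq\{(x,t) : x\ge0,\ t\ge cx^q\}$ and $(x,Cx^q)\in K$ for all small $x>0$.
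\end{definition}

\begin{thm}\label{th:balanced}
\begin{enumerate}
\item Every definable convex set is $\Sigma$-balanced for some finitely generated semifield $\Sigma$. Convex semialgebraic sets are $\Q_{>0}$-balanced.
\item A definable power cone $P_\theta$ is $\Sigma(\{\theta\})$-balanced.
\item A set which is weakly representable by $\Sigma$-balanced sets is $\Sigma$-balanced.
\item If a $\Sigma$-balanced set in the plane has contact order $q$, then $q-1\in\Sigma$.
\end{enumerate}
\end{thm}

We prepare the proof with two lemmas. The first one rests on the subtraction-free elimination of states known from Markov chains \cite{gth}.

\begin{lemma}\label{le:sum}
A finite sum $\Phi=\sum_i\Phi_i$ of $\Sigma$-balanced exponential sums is $\Sigma$-balanced.
\end{lemma}

\begin{proof}
Let $M$ be the set of exponents with a positive coefficient in $\Phi$. Let $N$ be the set of all other exponents which have a negative coefficient in some $\Phi_i$. An exponent with a positive coefficient in some $\Phi_i$ lies in $M\cup N$. Therefore,
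\begin{equation}\label{eq:chain}
 \text{every $\gamma\in N$ is a $\Sigma$-mean of $(M\cup N)\setminus\{\gamma\}$.}
\end{equation}
We claim that \eqref{eq:chain} survives the removal of an element $\mu$ from $N$. In the expression for $\gamma\ne\mu$, replace $\mu$ by its own expression. The latter involves at least two distinct points, so the new convex combination is not concentrated at $\gamma$. Delete the term $\gamma$, if it occurs, and divide the other weights by their sum. The result is a $\Sigma$-mean with value $\gamma$, which proves the claim.

If $\gamma$ has a negative coefficient in $\Phi$, then $\gamma\in N$. Removing all other elements of $N$ shows that $\gamma$ is a $\Sigma$-mean of $M$.
\end{proof}

The second lemma provides the finitely many generators. For a single semialgebraic function, statements of this kind are familiar from tropical geometry, see \cite{ags}.

\begin{lemma}\label{le:slopes}
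Let $G_p:\R_{>0}^k\to\R_{>0}$ be a definable family of functions which are non-decreasing in each variable and homogeneous of degree one. Then
\[
 T_p(\gamma)=\lim\frac{\log G_p(\eps^{\gamma_1},\dots,\eps^{\gamma_k})}{\log\eps}
\]
exists for all $\gamma\in\R^k$. There is a finite set $\Lambda$ of probability vectors such that, for all $p$ and $\gamma$, we have $T_p(\gamma)=\lambda^T\gamma$ for some $\lambda\in\Lambda$. For a semialgebraic family, one can take $\Lambda\subseteq\Q^k$.
\end{lemma}

\begin{proof}
Denote the quotient by $g_\eps(\gamma)$, and let $\mathbf 1$ be the all-ones vector. The function $g_\eps$ is non-decreasing and satisfies $g_\eps(\gamma+t\mathbf 1)=g_\eps(\gamma)+t$. Hence it is $1$-Lipschitz in the maximum norm. By Proposition~\ref{pr:omin}(1), it converges at rational points, and therefore everywhere. The limit $T_p$ inherits these three properties. Replacing $\eps$ by $\eps^t$ shows $T_p(t\gamma)=tT_p(\gamma)$ for $t>0$.

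Apply Proposition~\ref{pr:omin}(2) to $G_p(x)$ with respect to each variable $x_i$, treating $p$ and the other variables as parameters. Let $D$ consist of $0$ and the finitely many exponents which occur. Every line in direction $x_i$ splits into a bounded number of intervals, each inside one set of the cover. Subdivide these intervals at $|\xi|/2$ and $2|\xi|$. Up to a uniformly bounded factor, $G_p$ is constant where $x_i\le|\xi|/2$, and it is a constant multiple of $x_i^\lambda$ where $x_i\ge2|\xi|$. In between, it changes at most by the factor $4$, by monotonicity and homogeneity.

Thus a given line in direction $\gamma_i$ splits into a bounded number of intervals, on each of which $g_\eps$ is within $O(1/|\log\eps|)$ of an affine function with slope in $D$. Choose a sequence $\eps\to0$ along which the slopes are constant and the end points converge in $[-\infty,\infty]$. This shows that $T_p$ is piecewise affine on the line, with slopes in $D$.

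Let $\Lambda$ be the set of probability vectors with entries in $D$. By Rademacher's theorem, $T_p$ is differentiable on a dense set. There, $\nabla T_p(\gamma)\in\Lambda$, and Euler's identity gives $T_p(\gamma)=\nabla T_p(\gamma)^T\gamma$. Since $\Lambda$ is finite and $T_p$ is continuous, the assertion follows for all $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:balanced}]
(1) Let $K\subseteq\R^n$, and let $\widehat K$ be the conic hull of $\{1\}\times K$. For $2\le m\le n+1$ and a tuple $p=(v_1,\dots,v_m)$ of vectors in $\R^{n+1}$, set
\[
 G_p(x)=\sup\Big\{z_m \, : \, z\in\R_+^m,\ \sum\nolimits_iz_iv_i\in\widehat K,\ z_i\le x_i\text{ for } i<m\Big\}.
\]
Lemma~\ref{le:slopes} applies to the family of those $G_p$ which are positive and finite. Let $\Sigma$ be generated by $1$ and the non-zero entries of the resulting vectors $\lambda$, for all $m$. If $K$ is semialgebraic, then $\Sigma=\Q_{>0}$.

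Consider a test with the notation of \eqref{eq:limit}, and suppose that one coefficient, say $c_m$, is negative. Since $\Phi\ge0$, we have $m\ge2$. Put $p=(v_1,\dots,v_m)$. For every $z$ admitted in the definition of $G_p(x)$, the vector $\sum_iz_iv_i$ lies in the cone over $K\cap E$. Hence $\sum_ia_iz_i\ge0$, and for small $\eps$ we obtain
\begin{equation}\label{eq:bounds}
 G_p(x)\le\frac{1}{|a_m|}\sum_{i<m}\max(a_i,0)\,x_i,\qquad G_p(b_1,\dots,b_{m-1})\ge b_m .
\end{equation}
In particular, $G_p$ is positive and finite.

By Proposition~\ref{pr:omin}(1), there is $\kappa>0$ with $\max(a_i,0)=O(\eps^{q-\gamma_i+\kappa})$ whenever $c_i\le0$. Let $B\subseteq\R^{m-1}$ be the box of all $\gamma'$ with $\gamma_i'=\gamma_i$ if $c_i>0$, and $\gamma_i-\kappa\le\gamma_i'\le\gamma_i$ otherwise. The order of $a_m$ is $q-\gamma_m$, so the two bounds \eqref{eq:bounds} give $T_p=\gamma_m$ on $B$. Thus $B$ is covered by the finitely many hyperplanes $\{\gamma' : \lambda^T\gamma'=\gamma_m\}$, $\lambda\in\Lambda$. Being convex, it lies in one of them. The corresponding $\lambda$ has $\lambda_i=0$ whenever $c_i\le0$. Hence $\gamma_m$ is a $\Sigma$-mean of the exponents with positive coefficient.

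\smallskip
(2) Consider a test for $P_\theta$. If $E$ misses the interior of $P_\theta$, then $P_\theta\cap E$ is a polyhedron, and (1) applies. Otherwise, conic duality and definable choice give
\[
 h_\eps(x,y,z)=w_0+\theta w_1x+(1-\theta)w_2y+w_3z\quad\text{on } E,
\]
with definable $w_0(\eps)\ge0$ and $(w_1,w_2,w_3)(\eps)\in P_\theta$. Every definable curve in $P_\theta$ is a sum of two definable curves in its boundary. Apply this to $(w_1,w_2,w_3)$ and to $b$, and abbreviate $\tilde u(\eps)=u(e^s\eps)$. Then $h_\eps(\tilde b)$ is the sum of $w_0$ and four terms of the form
\begin{equation}\label{eq:piece}
 \theta w_1\tilde u_1+(1-\theta)w_2\tilde u_2\pm(w_1\tilde u_1)^\theta(w_2\tilde u_2)^{1-\theta},
\end{equation}
with new non-negative definable functions $w_1,w_2,u_1,u_2$. All five summands are non-negative, hence $O(\eps^q)$, and each has a limit as in \eqref{eq:limit}. By Lemma~\ref{le:sum}, we can treat them separately.

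The summand $w_0$ contributes a non-negative constant. If the sign in \eqref{eq:piece} is positive or one of the four functions vanishes, then the limit has no negative coefficient. Otherwise, \eqref{eq:piece} equals
\[
 w_2\tilde u_2\,\varphi(\tilde X/Y),\quad\text{where } X=\frac{u_1}{u_2},\ Y=\frac{w_2}{w_1},\ \varphi(t)=\theta t+1-\theta-t^\theta .
\]
Let $\gamma$ be the order of $u_2$, and let $X\sim x_0\eps^\rho$ and $Y\sim y_0\eps^{\rho'}$. Unless the term vanishes identically, we find a balanced exponential sum $\Psi$ such that the term is asymptotic to $c\,\Psi(s)\eps^\delta$ for all but at most one $s$, with $c>0$ and $\delta$ independent of $s$. Its limit is then $c\,\Psi$ or zero.

If $\rho\ne\rho'$, then $\tilde X/Y$ tends to $0$ or $\infty$. There $\varphi(t)$ is asymptotic to $1-\theta$ or $\theta t$, so $\Psi$ is a single exponential.

If $\rho=\rho'$ and $(\rho,x_0)\ne(0,y_0)$, we obtain
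\begin{equation}\label{eq:thetacircuit}
 \Psi(s)=e^{\gamma s}\,\varphi\big(x_0e^{\rho s}/y_0\big).
\end{equation}
For $\rho=0$, this is a single positive term. For $\rho\neq0$, the only negative coefficient belongs to $\gamma+\theta\rho=\theta(\gamma+\rho)+(1-\theta)\gamma$.

If $\rho=\rho'=0$ and $x_0=y_0$, then either $X$ and $Y$ are constant and the term vanishes, or $X=x_0+x_1\eps^\mu+o(\eps^\mu)$ and $Y=x_0+y_1\eps^\mu+o(\eps^\mu)$ with $\mu>0$ and $(x_1,y_1)\ne(0,0)$. Since $\varphi(t)\sim\frac12\theta(1-\theta)(t-1)^2$ as $t\to1$, we obtain $\Psi(s)=e^{\gamma s}(x_1e^{\mu s}-y_1)^2$. This sum is $\Q_{>0}$-balanced.

\smallskip
(3) Consider a test for a weakly representable set $K$. By (1), we may count the semialgebraic constraint and the restriction to $E$ among the $\Sigma$-balanced constraints. So $K\cap E=\pi(W)$ with $W=\bigcap_iL_i^{-1}(K_i)$, an affine map $\pi$ and $\Sigma$-balanced sets $K_i$. Lift $b$ to a definable curve $z$ in $W$.

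Within $\aff W$, the sets $L_i^{-1}(K_i)\cap\aff W$ have a common interior point. By \cite[Corollary 16.4.1]{rockafellar}, $h_\eps\circ\pi$ is therefore a sum of affine functions on $\aff W$, the $i$-th of which is non-negative on the $i$-th set. Such a function is bounded below on a fiber of $L_i|_{\aff W}$, and hence constant on all fibers. It thus has the form $h_{i,\eps}\circ L_i$, where $h_{i,\eps}$ is non-negative on $K_i\cap L_i(\aff W)$. Choosing these functions definably, we get
\[
 h_\eps(b(e^s\eps))=\sum\nolimits_ih_{i,\eps}\big(L_i(z(e^s\eps))\big).
\]
Each summand is non-negative and hence $O(\eps^q)$, so it comes from a test for $K_i$. Now apply Lemma~\ref{le:sum}.

\smallskip
(4) The definable function $g(x)=\inf\{t : (x,t)\in K\}$ has order $q$. So $x^q=\lim g(x\eps)/g(\eps)$ is definable. Take $E=\R^2$, $b(\eps)=(\eps,C\eps^q)$ and
\[
 h_\eps(x,t)=t-cq\,\eps^{q-1}x+c(q-1)\eps^q,
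\]
which is non-negative on $K$ by convexity of $x^q$. The limit of this test is
\begin{equation}\label{eq:trinomial}
 Ce^{qs}-cq\,e^s+c(q-1).
\end{equation}
Hence $1$ is a $\Sigma$-mean of $\{0,q\}$. The weights are $1-1/q$ and $1/q$, and their quotient is $q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Lemma~\ref{le:closure} shows that (3) implies (1), and (1) trivially implies (2). Assume (2), and work in the structure generated by all power functions. The set $\{(x,t) : x\ge0,\ (t,1,x)\in P_\eta\}$ has contact order $1/\eta$. By Theorem~\ref{th:balanced}, it is $\Sigma(\Theta)$-balanced, and so $1/\eta-1\in\Sigma(\Theta)$.
\end{proof}

Since the contact order ignores constant factors, a power cone which fails condition (3) cannot even be approximated within a constant factor in the coordinate $z$. The obstruction also applies to other sets.

\begin{example}
The $q$-norm cones are representable by $P_{1/q}$, through $|x_i|\le u_i^{1/q}t^{1-1/q}$ and $\sum_iu_i=t$. The set $\{(x,t) : x\ge0,\ x^q+|1-t|^q\le1\}$ has contact order $q$. Hence the planar unit ball of the $q$-norm is weakly representable by the cones $P_\theta$, $\theta\in\Theta$, if and only if $q-1\in\Sigma(\Theta)$. For instance, $\pi-2$ is not in the semifield generated by $\pi-1$. So the $(\pi-1)$-norm cannot be represented by $\pi$-norm cones and semidefinite constraints, whatever their number and size.
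\end{example}

Up to a constant factor, the proofs also determine the number of cones.

\begin{cor}
Let $r$ be the odds of $\theta$, and let $\eta/(1-\eta)\in\Sigma(\{\theta\})$. Let $d$ be minimal such that $\eta/(1-\eta)=f(r)/g(r)$ with $f,g\in\N[x]$ of degree at most $d$. Then the least number $m$ of cones $P_\theta$ in a weak representation of $P_\eta$ satisfies $d/4\le m\le6d$.
\end{cor}

\begin{proof}
Construction \eqref{eq:product} uses its first factor once and its second factor twice, and \eqref{eq:sum} uses its argument once. Power cones with rational odds are semialgebraic. So Horner's scheme produces each of the odds $f(r)$ and $g(r)$ with at most $2d$ cones, and their quotient takes at most $6d$.

Conversely, a weak representation with $m$ cones splits \eqref{eq:trinomial}, for $q=1/\eta$, into at most $4m$ multiples of sums \eqref{eq:thetacircuit} and further $\Q_{>0}$-balanced sums. Thus at most $4m$ of the means in \eqref{eq:chain} have weights proportional to $(r,1)$, and the others have rational weights. Use these as weights of arcs leaving the nodes $\gamma\in N$. From every node one reaches $\{0,q\}$ by passing to larger exponents. By the all-minors matrix tree theorem \cite{chaiken}, $1/(q-1)$ is the quotient of the total weights of those spanning forests with roots $\{0,q\}$ in which the node $1$ leads to $q$ and to $0$, respectively. Each node contributes one factor to a forest. So both totals are polynomials in $r$ of degree at most $4m$ with non-negative rational coefficients.
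\end{proof}

\section{Representability of the \texorpdfstring{$\Sc$}{S}-cone and its dual}

We now pass from power cones to arbitrary supports. An $\Sc$-cone without circuits is polyhedral, and we exclude this case.

\begin{thm}\label{th:main}
Let $C=\CS(\cA,\cB)$ and $C'=\CS(\cA',\cB')$ be $\Sc$-cones in any numbers of variables, each with at least one circuit. The following are equivalent.
\begin{enumerate}
\item $C'$ is representable by $C$.
\item $C'$ is weakly representable by $C$.
\item Some convex set of non-negative functions in $\R[\cA',\cB']$ which contains $C'$ is weakly representable by $C$.
\item $\Sigma(\cA',\cB')\subseteq\Sigma(\cA,\cB)$.
\end{enumerate}
In (1) and (2), either cone may be replaced by its dual. Every finitely generated semifield belongs to some univariate SAGE cone.
\end{thm}

Condition (3) says that stronger non-negativity certificates do not circumvent the obstruction.

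\begin{lemma}\label{le:reduction}
Let $\Theta\ne\emptyset$ be the set of barycentric coordinates of $C=\CS(\cA,\cB)$. Then $C$ and $C^*$ are representable by the cones $P_\theta$, $\theta\in\Theta$. Each of these $P_\theta$ is representable by $C^*$, and also by every convex set $D\subseteq\R[\cA,\cB]$ of non-negative functions which contains $C$.
\end{lemma}

\begin{proof}
The coordinates of a circuit have sum one, so $\Sigma(\Theta)=\Sigma(\cA,\cB)$. A geometric mean with weights $\lambda_1,\dots,\lambda_k$ is an iterated mean of two variables, with odds $\lambda_j/(\lambda_{j+1}+\dots+\lambda_k)$. Hence the first assertion follows from Proposition~\ref{pr:circuits} and Lemma~\ref{le:closure}.

Let $\theta=\lambda_{\alpha_0}$ belong to the circuit $(A,\beta)$. For $x,y,u\ge0$, consider the function supported on this circuit with $c_{\alpha_0}=\theta x$, $c_\beta=-u$ and $c_\alpha=\lambda_\alpha y$ for the other $\alpha\in A$. By Proposition~\ref{pr:circuits}, it lies in $D$ if and only if $u\le x^\theta y^{1-\theta}$. Adding $|z|\le u$ gives $P_\theta$.

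For the dual, take all $(x,y,z)$ for which some $v\in C^*$ satisfies $v_{\alpha_0}\le x$, $|z|\le v_\beta$ and $v_\alpha\le y$ for the other $\alpha\in A$. This set is contained in $P_\theta$. Conversely, let $(x,y,z)\in P_\theta$. If $xy=0$, choose $v=0$. Otherwise, since $A$ is affinely independent, some positive multiple $v$ of an evaluation at a point of $\R^n_{>0}$ has $v_{\alpha_0}=x$ and $v_\alpha=y$ for the other $\alpha\in A$. Then $v_\beta=x^\theta y^{1-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The implications from (1) to (2) and from (2) to (3) are trivial. By Lemma~\ref{le:reduction} and Theorem~\ref{th:power}, (3) implies (4) and (4) implies (1). The lemma also shows that an $\Sc$-cone and its dual represent each other.

Given generators $r_1,\dots,r_k$, choose $\cA\subseteq\R$ with consecutive gaps $1,r_1,\dots,r_k$. All barycentric coordinates are quotients of sums of gaps, and the quotients of consecutive gaps occur as odds. So $r_1,\dots,r_k$ generate $\Sigma(\cA,\emptyset)$.
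\end{proof}

Choosing $C=\CS(\{0,1,2\},\emptyset)$ shows that an $\Sc$-cone, or its dual, is second-order representable exactly if all its barycentric coordinates are rational. This answers the question from \cite{nt}. Next, we make the criterion explicit in the two basic non-rational cases.

\begin{cor}\label{co:algebraic}
In Theorem~\ref{th:main}, suppose that the barycentric coordinates of $C$ generate a number field $F$. Then $C'$ is representable by $C$ if and only if its barycentric coordinates lie in $F$ and stay positive under every embedding $F\to\R$ which keeps those of $C$ positive.
\end{cor}

\begin{proof}
Let $\Sigma=\Sigma(\cA,\cB)$. The $\Q$-algebra $\Sigma-\Sigma$ is a subfield of $F$, hence equal to $F$. So $\Sigma$ contains a $\Q$-basis of $F$ and all its positive rational combinations. Consequently, the group $\Sigma$ is open in $F^\times$ with respect to the topology of $F\otimes_\Q\R$. A non-zero square lies in the identity component of $(F\otimes_\Q\R)^\times$. As $F$ is dense in $F\otimes_\Q\R$, it is a product of elements of $F$ arbitrarily close to $1$, and therefore belongs to $\Sigma$. Thus $\Sigma\cup\{0\}$ is a preordering of $F$. By Artin's theorem \cite[Section 1.1]{pd}, it is the intersection of the orderings which contain it. All orderings of $F$ come from real embeddings.
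\end{proof}

\begin{example}
The SAGE cones with supports $\{0,1,\sqrt2\}$ and $\{0,1,3+\sqrt2\}$ have the semifields generated by $\sqrt2-1$ and by $2+\sqrt2$. Only the latter number has a positive conjugate. Hence the first cone represents the second one, but the second cone does not even weakly represent the first one.
\end{example}

\begin{cor}\label{co:transcendental}
For transcendental $\theta$, the cone $P_\eta$ is (weakly) representable by $P_\theta$ if and only if $\eta=R(\theta)$ for some $R\in\Q(x)$ which maps the whole interval $(0,1)$ into itself.
\end{cor}

\begin{proof}
By P\'olya's theorem, a polynomial which is positive on $[0,\infty)$ has non-negative coefficients after multiplication by a power of $1+x$. So the quotients of non-zero polynomials in $\N[x]$ are exactly the elements of $\Q(x)$ which are finite and positive on $(0,\infty)$. Now pass to odds and apply Theorem~\ref{th:power}.
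\end{proof}

We can now say when some finite list of cones plays the role which the second-order cone plays over $\Q$.

\begin{cor}\label{co:library}
For a subfield $F\subseteq\R$, the following are equivalent.
\begin{enumerate}
\item $F$ is a number field.
\item A single power cone represents all $\Sc$-cones with exponents in $F$.
\item Finitely many convex sets, definable in a polynomially bounded o-minimal structure, weakly represent all these cones.
\end{enumerate}
\end{cor}

\begin{proof}
The primitive elements of a number field $F$ are dense in $F\otimes_\Q\R$. So there is a primitive element $r>0$ whose other real conjugates are all negative. By the proof of Corollary~\ref{co:algebraic}, it generates the semifield $F_{>0}$. This gives (2), and (2) implies (3).

Assume (3). For $r\in F_{>0}$, the cone $\CS(\{0,1,1+r\},\emptyset)$ represents a planar set of contact order $1+r$. By Theorem~\ref{th:balanced}, $F_{>0}$ is therefore contained in a finitely generated semifield $\Sigma$. So $F$ is a subfield of the finitely generated field $L=\Q(\Sigma)$, and it suffices to show that $F$ is algebraic.

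Suppose that $t\in F$ is transcendental. Extend $t$ to a transcendence basis of $L$, and choose a primitive element over this basis. Move $t$ slightly to a number $t'\neq t$ which is transcendental over the other basis elements. Since simple roots vary continuously, this extends to an embedding $L\to\R$ which is positive on the generators of $\Sigma$, and hence on $F_{>0}$. But for a rational number $a$ strictly between $t$ and $t'$, it sends $|t-a|$ to a negative number.
\end{proof}

\begin{rem}
Construction \eqref{eq:product} contains von Neumann's method for obtaining a fair coin from a biased one. Mossel and Peres \cite{mp} proved, also by P\'olya's theorem, that the functions in Corollary~\ref{co:transcendental} are the biases which a finite automaton can simulate from a coin of unknown bias. Theorem~\ref{th:power} says that arbitrary lifts achieve no more than such automata, even for one fixed transcendental $\theta$. For rational weights, Wang \cite{wang} studies the special representations which come from mediated sets.

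Splitting a valid inequality along the constraints of a lift is the idea of the factorization theorem of Gouveia, Parrilo and Thomas \cite{gpt}. Infinitesimal points and inequalities were used for semidefinite lifts by Scheiderer \cite{scheiderer}, and Bodirsky, Kummer and Thom \cite{bkt} obtained obstructions by rescaling the coefficients of Hahn series. Our tests are in the same spirit.
\end{rem}

\section{From exponential inequalities to circuits}\label{se:exp}

Up to scaling and closure, the dual of a cone of non-negative AG functions is described by inequalities $\exp((\alpha-\beta)^Tx)\le v_\alpha$. For rational exponents, \cite{nt} replaces them by second-order constraints. We show that such a replacement is possible for every system of this type which has a closed semialgebraic projection.

For a subfield $F\subseteq\R$, call a set \emph{$F$-algebraic} if it is an affine image of a set $S$ given by a semialgebraic condition and finitely many conditions
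\begin{equation}\label{eq:powers}
 z_k>0,\quad z_j=z_k^\theta\qquad(\theta\in F).
\end{equation}
Here, $S$ need not be convex. The $\Q$-algebraic sets are the semialgebraic ones.

\begin{thm}\label{th:descent}
Let $Q$ be convex and semialgebraic, let $\ell_i,m_i$ be affine functions, and let
\[
 W=\{z\in Q \, : \, \exp(\ell_i(z))\le m_i(z)\text{ for } i\in[k]\}\ne\emptyset .
\]
Suppose that an affine image $K=\pi(W)$ is closed and $F$-algebraic. Then $K=\pi(W')$, where $W'$ is cut out of $Q\cap\aff W$ by the inequalities $m_i\ge0$ and finitely many circuit inequalities
\begin{equation}\label{eq:circuitineq}
 \prod\nolimits_im_i^{\lambda_i}\ \ge\ e^c\Big(1-c+\sum\nolimits_i\lambda_i\ell_i\Big)
\end{equation}
with $c\in\R$ and probability vectors $\lambda\in F^k$. In particular, if $K$ is semialgebraic and $Q$ is second-order representable or a spectrahedral shadow, then so is $K$.
\end{thm}

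Let $U\subseteq\R^d$ be open and connected, let $\mathcal O$ be its ring of real analytic functions, and let $\mathcal M$ be the quotient field. We work in the module $\Omega$ of K\"ahler differentials of $\mathcal M$ over $\R$, which records algebraic relations only. For $t\in\mathcal O$, set $\omega_t=e^{-t}\,d(e^t)-dt$. This form is $\Q$-linear in $t$ and vanishes for constant $t$. The following lemma is due to Ax \cite{ax}, and we recall the argument.

\begin{lemma}\label{le:ax}
The map $\mathcal M\otimes_\Q(\mathcal O/\R)\to\Omega$, $a\otimes t\mapsto a\,\omega_t$, is injective.
\end{lemma}

\begin{proof}
Let the $t_i$ be $\Q$-linearly independent modulo $\R$, and take a shortest relation $\sum_ia_i\omega_{t_i}=0$, with $a_1=1$. The Lie derivative along a partial derivative $\partial$ annihilates every $\omega_t$. So $\sum_i(\partial a_i)\omega_{t_i}=0$, and by minimality all $a_i$ are constant. Write $a_i=\sum_jn_{ij}c_j$ with integers $n_{ij}$ and $\Q$-linearly independent $c_j\in\R$, and put $u_j=\exp(\sum_in_{ij}t_i)$. Then $\sum_jc_j\,du_j/u_j=d(\sum_ia_it_i)$. Such a relation forces all $u_j$ to be algebraic over $\R$ \cite[Proposition 4]{rosenlicht}, hence constant. Thus all $n_{ij}$ vanish, a contradiction.
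\end{proof}

\begin{lemma}\label{le:tangent}
Let $S\subseteq\R^N$ be as above. Let $z:U\to S$ and $h:U\to\R^N$ be analytic maps such that $z(x)$ minimizes the linear form $h(x)$ on $S$, for all $x\in U$. Then $\sum_jh_j\,dz_j$ is an $\mathcal M$-linear combination of forms $\omega_{\theta t}-\theta\omega_t$ with $\theta\in F$ and $t\in\mathcal O$. It vanishes if $S$ is given by a semialgebraic condition alone.
\end{lemma}

\begin{proof}
Let $Z$ be the Zariski closure of $z(U)$, which is irreducible, and let the polynomials $g_l$ generate its ideal. Let $\psi$ be the map whose components are the functions $\log z_j-\theta\log z_k$ from \eqref{eq:powers}. Its derivative is rational. So for $x$ in a dense open subset of $U$, the following holds near $z(x)$: the variety $Z$ is smooth, $\psi|_Z$ has constant rank, and the polynomials in the semialgebraic condition have constant sign on $Z$. There, $Z\cap\psi^{-1}(0)$ is a manifold contained in $S$. Hence $h(x)$ is a linear combination of the gradients of the $g_l$ and of the components of $\psi$. As this holds on a dense open set, it holds over $\mathcal M$. Finally, $d(g_l(z))=0$, and $dz_j/z_j-\theta\,dz_k/z_k=\omega_{\theta t}-\theta\omega_t$ for $t=\log z_k$.
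\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:descent}]
Replace $Q$ by $Q\cap\aff W$. If $\exp(\ell_i)=m_i$ on all of $W$, then $\ell_i$ and $m_i$ are constant on $\aff W$, and we drop this constraint. Slater's condition holds for the remaining ones.

For each point $y$ in the relative boundary of $K$, choose a preimage $z\in W$ and an affine function $f$ which vanishes at $y$ and is non-negative and non-constant on $K$. Put $t_i=\ell_i(z)$. The Karush--Kuhn--Tucker conditions give an identity of affine functions
\begin{equation}\label{eq:kkt}
 f\circ\pi=h+\sum\nolimits_iw_i\big(e^{-t_i}m_i-1-\ell_i+t_i\big),
\end{equation}
where $h\ge0$ on $Q$, $h(z)=0$, $w_i\ge0$, and $m_i(z)=e^{t_i}$ whenever $w_i>0$. The real exponential field is o-minimal and has analytic cell decomposition \cite{vddm}. So we can arrange that the data $(y,z,f,h,w)$ form finitely many analytic families, each parametrized by a connected open set $U$, possibly a point. We may also assume that $I=\{i : w_i>0\}$ is constant in each family, and that $y$ lifts analytically to a set $S$ which witnesses that $K$ is $F$-algebraic.

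Fix one family, and apply the linear parts of \eqref{eq:kkt} to the vector $dz$. By Lemma~\ref{le:tangent} for $Q$, the contribution of $h$ vanishes, so the right-hand side becomes $\sum_{i\in I}w_i\omega_{t_i}$. By the same lemma for $S$, the left-hand side is a combination of forms $\omega_{\theta t}-\theta\omega_t$ with $\theta\in F$. Lemma~\ref{le:ax} now yields
\[
 \sum\nolimits_{i\in I}w_i\otimes t_i=0\quad\text{in }\mathcal M\otimes_F(\mathcal O/\R).
\]
This means that $w$ takes its values in the real span of
\[
 V=\Big\{\lambda\in F^I \, : \, \sum\nolimits_i\lambda_it_i\text{ is constant on } U\Big\}.
\]
The non-negative part of this span is a polyhedral cone defined over $F$. It is therefore generated by finitely many probability vectors $\lambda\in V$. For each of them, impose \eqref{eq:circuitineq} with $c=\sum_i\lambda_it_i$. Doing so for all families defines $W'$.

Since $e^u\ge e^c(1-c+u)$ for all $u$, we have $W\subseteq W'$. On $W'$, the arithmetic-geometric inequality gives
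\[
 \sum\nolimits_i\lambda_i\big(e^{-t_i}m_i-1-\ell_i+t_i\big)\ \ge\ e^{-c}\prod\nolimits_im_i^{\lambda_i}-1-\sum\nolimits_i\lambda_i\ell_i+c\ \ge\ 0
\]
for each generator $\lambda$. By \eqref{eq:kkt}, every chosen function $f$ is non-negative on $\pi(W')$. These functions cut out the closed convex set $K$ within its affine hull, and so $\pi(W')=K$.
\end{proof}

\section{Conclusion and open question}

Up to mutual representability, the non-polyhedral $\Sc$-cones correspond to the finitely generated semifields of positive real numbers, ordered by inclusion. The second-order representable cones form the bottom of this order. The exponential cone lies strictly above all of it, by Corollary~\ref{co:library}.

Theorem~\ref{th:descent} covers the exponential inequalities of geometric programming. It does not cover general exponential cone constraints $u_i\exp(\ell_i/u_i)\le m_i$ with different affine functions $u_i$. We do not know whether every semialgebraic set which is representable by the exponential cone is second-order representable.

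\begin{thebibliography}{99}

\bibitem{ags} X.~Allamigeon, S.~Gaubert, and M.~Skomra. The tropical analogue of the Helton--Nie conjecture is true. \emph{J. Symbolic Comput.} 91, 2019.

\bibitem{averkov} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.

\bibitem{bkt} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem{chaiken} S.~Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.

\bibitem{cs} V.~Chandrasekaran and P.~Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

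\bibitem{vddm} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 1994.

\bibitem{vdds} L.~van den Dries and P.~Speissegger. O-minimal preparation theorems. In \emph{Model Theory and Applications}, Quad. Mat. 11, 2002.

\bibitem{fawzi} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175, 2019.

\bibitem{friberg} H.~A. Friberg. An exponential cone representation of the general power cone. Optimization Online, 2024.

\bibitem{gpt} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{gth} W.~K. Grassmann, M.~I. Taksar, and D.~P. Heyman. Regenerative analysis and steady state distributions for Markov chains. \emph{Oper. Res.} 33, 1985.

\bibitem{idw} S.~Iliman and T.~de Wolff. Amoebas, nonnegative polynomials and sums of squares supported on circuits. \emph{Res. Math. Sci.} 3, 2016.

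\bibitem{knt} L.~Katth\"an, H.~Naumann, and T.~Theobald. A unified framework of SAGE and SONC polynomials and its duality theory. \emph{Math. Comp.} 90, 2021.

\bibitem{miller-power} C.~Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} 68, 1994.

\bibitem{miller-exp} C.~Miller. Exponentiation is hard to avoid. \emph{Proc. Amer. Math. Soc.} 122, 1994.

\bibitem{mp} E.~Mossel and Y.~Peres. New coins from old: computing with unknown bias. \emph{Combinatorica} 25, 2005.

\bibitem{nt} H.~Naumann and T.~Theobald. The $\Sc$-cone and a primal-dual view on second-order representability. \emph{Beitr. Algebra Geom.} 62, 2021.

\bibitem{pd} A.~Prestel and C.~N. Delzell. \emph{Positive Polynomials}. Springer, 2001.

\bibitem{reznick} B.~Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.} 283, 1989.

\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

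\bibitem{rosenlicht} M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65, 1976.

\bibitem{saunderson} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{scheiderer} C.~Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM J. Appl. Algebra Geom.} 5, 2021.

\bibitem{wang} J.~Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924.

\bibitem{wm} J.~Wang and V.~Magron. A second order cone characterization for sums of nonnegative circuits. In \emph{Proc. ISSAC}, 2020.

\end{thebibliography}

\end{document}
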